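# How Large Can Domains Be? Identifiability Limits for Domain Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Domain Latent Class Model (DLCM) lets each of $C$ latent classes partition $J$ categorical items into its own independent domains. The identifiability condition of Bowers and Culpepper asks for three groups of items that no domain of any class crosses. We show that identifiability can hold without any shared grouping, and we find two exact limits for $C\ge2$ classes with unknown domains. If $J\ge 2C$, the model allowing all domains of at most $m$ items is generically identifiable if and only if $m<J/2$. If every item has at least $\max(C,3)$ levels, a family of domain structures is generically identifiable if and only if none of them has two domains from different classes that cover all items. The constant $\max(C,3)$ cannot be lowered for any $C$. We also give a four-class example in which the three-group condition fails to identify the domains.

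*Keywords:* Latent Class Model, Local Dependence, Generic Identifiability, Tensor Decomposition, Singular Locus

## 1 Introduction

### 1.1 Problem Statement

Suppose a subject answers $J$ items, where item $j\in\mathbb Z_J=\{0,\dots,J-1\}$ has $Q_j\ge2$ levels. In the DLCM of Bowers and Culpepper (2022), the subject belongs to class $c\in\mathbb Z_C$ with probability $\pi_c$. Class $c$ partitions the items into domains $J(c,d)$. Responses to different domains are independent given the class, and domain $(c,d)$ has its own joint distribution $\theta_{cd}$. Thus

$$P(X=x)=\sum_{c=0}^{C-1}\pi_c\prod_d\theta_{cd}\big(x_{J(c,d)}\big).\tag{1}$$

The list of partitions is the domain structure $\Delta$. It is estimated along with $\pi$ and $\theta$, and the partitions may differ between classes.

To secure identifiability, Bowers and Culpepper merge overlapping domains across classes into *pooled domains*. They require that the pooled domains can be arranged into three groups whose numbers of response patterns satisfy

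$$\min(\kappa_0,C)+\min(\kappa_1,C)+\min(\kappa_2,C)\ge 2C+2.\tag{2}$$

Their sampler rejects a structure unless it can verify (2). Two classes whose domains are pairs can already chain all items into one pooled domain, so (2) excludes many simple structures. We ask how far this restriction can be relaxed before identifiability really fails.

### 1.2 Contribution to Past Work

Three lines of work bear on this question.

The first rests on the theorem of Kruskal (1977), which Allman, Matias and Rhodes (2009) applied to latent class models. Marbac, Biernacki and Vandewalle (2014) use that approach for class-specific blocks under constraints, as do Bowers and Culpepper. It needs groups of items that are independent in every class. The high-dimensional model of Lee and Gu (2026) also assumes a partition shared by all classes.

The second computes dimensions of joins of varieties. Blomenhofer and Casarotti (2025) give a criterion that allows a different partition in each summand, and often many more summands than we do. It shows that a general tensor has finitely many decompositions with the given partitions. By itself it gives neither uniqueness nor recovery of the partitions.

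The third comes from algebraic complexity, where (1) is a multilinear circuit of depth four. Gupta, Kayal and Lokam (2012) and Bhargava, Saraf and Volkovich (2020) reconstruct an equivalent circuit when the number of summands is constant. Closest to our method, Gupta, Kayal and Qiao (2012) recover random formulas $f_1f_2+f_3f_4$ from the largest component of their singular locus. We borrow that idea. The underlying fact, that a short sum of products has a large singular locus, is standard in the theory of strength (Ananyan and Hochster, 2020).

We make three contributions. First, we describe an obstruction to identifiability in terms of the items that domains miss (Theorem 1). Second, we prove a sufficient condition of the same form (Theorem 2). It needs no pooled domains, and it rules out competing representations even when they have more parameters or nongeneric values. Third, we show that the two conditions meet when there are enough items or enough levels (Corollaries 1 and 2).

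Our condition does not contain (2). For binary items it allows at most $J/2$ classes, whereas (2) can allow exponentially many when suitable pooled domains exist.

Section 2 sets up notation and Section 3 states the results. Section 4 gives examples at the boundary, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Domain Notation

Domains are always nonempty. A parameter value $\omega=(\pi,\theta,\Delta)$ has every $\pi_c>0$. As in Bowers and Culpepper, every $\theta_{cd}$ is *Kronecker inseparable*, meaning that its items cannot be split into two nonempty independent groups. Parameter values that differ only in the labels of classes and domains are regarded as equal.

**Definition 1.** A family $\mathscr F$ of structures with $C$ classes is *generically identifiable* if the following holds for each $\Delta\in\mathscr F$ and Lebesgue almost every $(\pi,\theta)$. No other parameter value with structure in $\mathscr F$ gives the same distribution (1).

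For a set of items $S$, write $\bar S=\mathbb Z_J\setminus S$ and

$$\kappa(S)=\prod_{j\in S}Q_j,\qquad w(S)=\sum_{j\in S}(Q_j-1).$$

In particular $\kappa(\emptyset)=1$ and $w(\emptyset)=0$. A set $A$ *misses* item $j$ if $j\notin A$.

**Definition 2.** Let $A_1,\dots,A_k$ be domains from $k\ge2$ different classes. Then $M(A_1,\dots,A_k)$ is the set of items missed by at least two of them. A structure is *cover-free* if no two domains from different classes have union $\mathbb Z_J$.

**Definition 3.** A structure with $C$ classes is *admissible* if:

- **(A1)** any $k\ge2$ domains from $k$ different classes satisfy $1+w(M(A_1,\dots,A_k))\ge k$;
- **(A2)** every domain $A$ satisfies $w(\bar A)\ge C+1$;
- **(A3)** $w(\mathbb Z_J)\ge 2C$.

**Example 1.** Take six binary items and three classes.

| Class | Domains |
|---|---|
| 0 | $\{0,1\},\{2,3\},\{4,5\}$ |
| 1 | $\{1,2\},\{3,4\},\{0,5\}$ |
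| 2 | $\{0,3\},\{1,4\},\{2,5\}$ |

There is a single pooled domain, so (2) fails. Each domain misses four items, and any two domains miss at least two common items. Hence the structure is admissible. △

## 3 Identifiability

### 3.1 An Obstruction and a Sufficient Condition

Suppose that domains from two classes cover all items. Probability can then be moved between these classes without changing (1). This is the case $k=2$ of the following theorem.

**Theorem 1 (Obstruction).** *Suppose that $\Delta$ has domains $A_1,\dots,A_k$ from $k\ge2$ different classes with*

$$\kappa(M(A_1,\dots,A_k))<k.$$

*Then every parameter value with structure $\Delta$ and strictly positive $\theta$ shares its distribution with a continuum of other parameter values with structure $\Delta$.*

The proof is in Appendix A. Condition (A1) is the reverse inequality, with the product $\kappa$ replaced by the sum $1+w$.

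**Theorem 2 (Identifiability).** *Let $\Delta$ be any structure with $C$ classes. For almost every $(\pi,\theta)$ the following holds. If $\omega'$ has at most $C$ classes, has an admissible structure, and gives the same distribution as $\omega=(\pi,\theta,\Delta)$, then $\omega'=\omega$. In particular, the family of all admissible structures with $C$ classes is generically identifiable.*

The proof is in Appendix B. Here $\omega'$ need not be generic and may have structural zeros.

For $k\le3$, the inequalities $\kappa(M)\ge k$ and $1+w(M)\ge k$ are equivalent. So for two or three classes, a family satisfying (A2) and (A3) is generically identifiable exactly when all its members satisfy (A1). The next two results hold for every $C\ge2$.

### 3.2 Domain Size

**Corollary 1.** *Let $C\ge2$ and $J\ge2C$, with arbitrary $Q_j\ge2$. The family of all structures with $C$ classes and at most $m$ items per domain is generically identifiable if and only if $m<J/2$.*

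*Proof.* If $m\ge J/2$, one class may have the first $\lceil J/2\rceil$ items as a domain, and another may have the remaining items. Theorem 1 applies with $k=2$.

Now let $m<J/2$. Each domain misses at least $(J+1)/2>C$ items, which gives (A2). Condition (A3) follows from $J\ge2C$.

For (A1), take domains from $k\le C$ different classes and put $t=|M|$. Counting the pairs consisting of a domain and an item it misses gives $k(J+1)/2\le (J-t)+kt$. Since $J\ge 2k$,

$$2(k-1)t\ge (k-2)J+k>2(k-1)(k-2).$$

Thus $w(M)\ge t\ge k-1$, and Theorem 2 applies. ∎

**Example 2.** The simulations of Bowers and Culpepper use $J=24$ and $\mathsf{MaxItems}=10$. By Corollary 1, this cap alone gives generic identifiability for $2\le C\le12$. Their check of (2) is not needed in that setting. △

**Example 3.** Fix $C\ge2$, draw the $C$ partitions independently and uniformly, and let $J\to\infty$. With probability tending to one there is a single pooled domain (Pittel, 2000), so (2) fails.

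Let $b_k$ be the $k$th Bell number. A given set of $k$ items is a domain of a given class with probability $b_{J-k}/b_J\le1/b_k$. So some domain has at least $J/2$ items with probability at most $C2^J/b_{\lceil J/2\rceil}$, which tends to zero. The proportion of structures covered by (2) therefore tends to zero, while the proportion covered by Corollary 1 tends to one. △

### 3.3 Polytomous Items

With enough levels, no assumption on $J$ or on domain size is needed.

**Corollary 2.** *Let $C\ge2$ and $Q_j\ge\max(C,3)$ for all $j$. A family of structures with $C$ classes is generically identifiable if and only if all its members are cover-free. For every $C\ge2$, this statement becomes false if $\max(C,3)$ is lowered by one.*

*Proof.* Necessity is Theorem 1 with $k=2$.

For sufficiency, put $q=\max(C,3)$ and take a cover-free structure. Every set $M(A_1,\dots,A_k)$ is nonempty, so $1+w(M)\ge q\ge k$. This is (A1).

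Every domain misses at least two items, since otherwise it would form a cover with a domain of any other class. In particular $J\ge3$. Conditions (A2) and (A3) now follow from $2(q-1)\ge C+1$ and $3(q-1)\ge2C$. Theorem 2 applies.

The last claim is shown by Examples 4 and 5. ∎

## 4 Boundary Examples

**Example 4 ($C\ge3$ classes and $C-1$ levels).** Take items $0,\dots,C$, each with $C-1$ levels. Give class $c\in\mathbb Z_C$ the three domains

$$\{c\},\qquad\{C\},\qquad A_c=\mathbb Z_C\setminus\{c\}.$$

Any two of the $A_c$ miss item $C$. Every domain misses at least two items, so no cover involves a singleton. The structure is therefore cover-free. However, $M(A_0,\dots,A_{C-1})=\{C\}$ has only $C-1$ patterns. By Theorem 1, identifiability fails even when the structure is known. △

**Example 5 (two classes and two levels).** Take four binary items and the following cover-free structures.

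| | Class 0 | Class 1 |
|---|---|---|
| $\Delta$ | $\{0,1\},\{2,3\}$ | $\{0,2\},\{1,3\}$ |
| $\Delta'$ | $\{1,2\},\{0,3\}$ | $\{0,2\},\{1,3\}$ |

On a nonempty open set of parameters for $\Delta$, the distribution also has a representation with structure $\Delta'$ (Appendix C.1). Both structures satisfy (A1) and (A3), and every domain has $w(\bar A)=C$. So $C+1$ cannot be replaced by $C$ in (A2). △

**Example 6 (condition (2) does not identify the domains).** Take $C=4$ and $J\ge5$ binary items. In each of the following structures, all classes have the same domains:

$$\Delta:\ \{0,1\},\{2\},\{3,\dots,J-1\},\qquad \Delta':\ \{0,2\},\{1\},\{3,\dots,J-1\}.$$

Both satisfy (2), since $4+2+4=2C+2$. Yet on a nonempty open set of parameters for $\Delta$, the distribution also has a representation with structure $\Delta'$ (Appendix C.2).

Theorem 1 of Bowers and Culpepper (2022), in the arXiv version cited, therefore needs a further hypothesis. Its proof compares two structures class by class, which presumes that the two representations have the same class distributions. Their result for a fixed structure is not affected. △

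## 5 Conclusion

For $C\ge2$ classes and $J\ge2C$ items, a cap on domain size gives generic identifiability exactly when it is below $J/2$. For items with at least $\max(C,3)$ levels, the cover-free structures form the unique largest generically identifiable family. Both conditions are easy to check inside a sampler.

Two questions remain open here. For four or more classes and few levels, there is a gap between the product in Theorem 1 and the sum in (A1). We also do not know the smallest $J$, as a function of $C$, for which Corollary 1 holds.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and Stillman's conjecture. *Journal of the AMS* 33, 291–309.

Bhargava, V., Saraf, S. and Volkovich, I. (2020). Reconstruction of depth-4 multilinear circuits. *Proceedings of SODA*.

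Blomenhofer, A. T. and Casarotti, A. (2025). On defectivity of joins, reducible secants and Fröberg's conjecture. arXiv:2509.10443.

Bowers, J. and Culpepper, S. (2022). Domain latent class models. arXiv:2205.08677.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Gupta, A., Kayal, N. and Lokam, S. (2012). Reconstruction of depth-4 multilinear circuits with top fan-in 2. *Proceedings of STOC*, 625–642.

Gupta, A., Kayal, N. and Qiao, Y. (2012). Random arithmetic formulas can be reconstructed efficiently. ECCC Report TR12-033.

Hartshorne, R. (1977). *Algebraic Geometry*. Springer.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18, 95–138.

Lee, S. and Gu, Y. (2026). Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.

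Marbac, M., Biernacki, C. and Vandewalle, V. (2014). Model-based clustering for conditionally correlated categorical data. arXiv:1401.5684.

Pittel, B. (2000). Where the typical set partitions meet and join. *Electronic Journal of Combinatorics* 7, R5.

## Appendix A: The Obstruction

### A.1 Distributions as Forms

Give item $j$ a vector of variables $u_j=(u_{j0},\dots,u_{j,Q_j-1})$. A *form in $S$* is a linear combination of the monomials $\prod_{j\in S}u_{jx_j}$. Forms in $\emptyset$ are constants.

Let $f_{cd}$ be the form in $J(c,d)$ with coefficients $\theta_{cd}$. Equation (1) becomes

$$P=\sum_c\pi_cF_c,\qquad F_c=\prod_d f_{cd}.\tag{3}$$

If a nonzero form in $S$ is a product of polynomials, these are forms in the parts of a partition of $S$. Also, a probability matrix of rank one is the product of its marginals. Hence $\theta_{cd}$ is inseparable exactly when $f_{cd}$ is irreducible over $\mathbb C$. By unique factorization, $F_c$ determines the domains and probabilities of class $c$.

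### A.2 Proof of Theorem 1

Label the $k$ classes so that $A_c$ belongs to class $c$, and write $M=M(A_1,\dots,A_k)$. Let $S_c$ be the set of items missed by $A_c$ and by none of the other $k-1$ domains. The sets $M,S_1,\dots,S_k$ are disjoint, and $\bar A_c=(M\setminus A_c)\cup S_c$.

Write $\pi_cF_c=h_cs_c$, where $h_c$ is $\pi_c$ times the factor on $A_c$ and $s_c$ is a form in $\bar A_c$. Choose a monomial $t_c$ in $M\cap A_c$. Then $t_cs_c$ is a nonzero form in $M\cup S_c$. Expanding it in the monomials of $M$ gives a vector of length $\kappa(M)$ whose entries are real forms in $S_c$.

Since $\kappa(M)<k$, these vectors are dependent over the field of rational functions. Take a minimal dependent subfamily $I$, and choose $|I|-1$ coordinates on which it has rank $|I|-1$. Cramer's rule gives

$$\sum_{c\in I}D_c\,t_cs_c=0,$$

where the signed minors $D_c$ are not all zero. The minor $D_c$ omits column $c$, so it is a form in $\bigcup_{b\in I\setminus\{c\}}S_b$.

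Let $t$ be a monomial in the items outside $M\cup\bigcup_{b\in I}S_b$. Then $e_c=D_ct_ct$ is a real form in $A_c$, and $\sum_{c\in I}e_cs_c=0$. Replacing $h_c$ by $h_c+\varepsilon e_c$ for every $c\in I$ leaves $P$ unchanged.

For small $\varepsilon$, the new factors have positive coefficients and are inseparable, since both conditions are open. Normalizing them gives new probabilities and class weights. The weights sum to one, as we see by setting every variable in $P$ equal to one. Distinct $\varepsilon$ give distinct labeled parameters, and each parameter value has finitely many relabelings. ∎

## Appendix B: Identifiability

We work over $\mathbb C$ on the smooth variety $\mathbb X=\prod_j\mathbb P^{Q_j-1}$. The idea is that the singular locus of $P$ does not move with the class weights. We show that it determines every factor of an admissible competitor, up to finitely many choices. Generic weights then force the competitor to agree with (3).

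For $x\in\mathbb X$, fix a standard affine chart containing $x$. If a form $F$ vanishes to order at least two at $x$, let $q_x(F)$ be the quadratic term of its Taylor expansion. Let $\mathbf 1_S$ be the indicator vector of $S$ and put $\mathbf 1=\mathbf 1_{\mathbb Z_J}$. The forms in $S$ are the global sections of the line bundle $\mathcal O(\mathbf 1_S)$.

We use four standard facts.

- **Bertini** (Hartshorne, 1977, §III.10). On a smooth complex variety, a general member of a linear system is smooth away from the base locus.
- **Acyclicity lemma** of Peskine and Szpiro (Eisenbud, 1995, Chapter 20). Let $0\to K_s\to\dots\to K_0$ be a complex of finite free modules over a regular local ring of dimension at least $s$. If its homology in positive degrees has finite length, then that homology vanishes.
- **Auslander–Buchsbaum** (Eisenbud, 1995, Chapter 19). For a nonzero finite module over a regular local ring, depth plus projective dimension equals the dimension of the ring.
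- **Cohomology of line bundles** (Hartshorne, 1977, §III.5, with the Künneth formula). For any integer vector $a$,

$$H^r(\mathbb X,\mathcal O(a))=0\quad\text{unless}\quad r=w(\{j:a_j<0\}).\tag{4}$$

### B.1 The Singular Locus of the True Model

Let $\Sigma(\theta)\subset\mathbb X$ be the set of points at which, for every class $c$, at least two factors $f_{cd}$ vanish.

**Lemma 1.** *For almost every $\theta$, and then for almost every $\pi$:*

1. *$\Sigma(\theta)$ is empty or has pure codimension $2C$.*
2. *At a general point $x$ of each irreducible component of $\Sigma(\theta)$, we have $q_x(F_c)=\xi_c\eta_c$, where the $2C$ linear forms $\xi_c,\eta_c$ are independent.*
3. *Every point at which $P$ vanishes to order at least two lies in $\Sigma(\theta)$.*

*Proof.* The forms in a given domain have no common zero on $\mathbb X$. Apply Bertini's theorem successively to each subfamily of the factors. For general $\theta$, it follows that at every point the vanishing factors have independent differentials.

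Hence the common zero set of any $r$ factors is empty or has pure codimension $r$. This proves (1). It also shows that exactly two factors of each class vanish at a general point of a component of $\Sigma(\theta)$, which proves (2).

Next apply Bertini's theorem to the span of the $F_c$. For general $\pi$, a point $x$ with $P(x)=0$ and $dP(x)=0$ has $F_c(x)=0$ for all $c$. A class with two or more vanishing factors contributes nothing to $dP(x)$. A class with exactly one contributes a nonzero multiple of that factor's differential. These differentials are independent, so no class is of the second kind. This proves (3).

The exceptional values lie in proper algebraic sets that are stable under rescaling each $\theta_{cd}$, or $\pi$, respectively. Such sets meet the probability simplices in null sets. ∎

### B.2 A Resolution for the Competitor

Let $G_0,\dots,G_{C'-1}$ be nonzero forms in $\mathbb Z_J$. Suppose each $G_c=\prod_dg_{cd}$ factors along a partition of $\mathbb Z_J$ with at least two blocks. The factors need not be irreducible.

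Let $\mathcal I$ be the ideal sheaf generated by all the forms $G_c/g_{cd}$. Its zero set $Z$ consists of the points at which at least two factors of every $G_c$ vanish.

**Lemma 2.** *Suppose $Z$ is empty or has codimension at least $2C'$. Then the subscheme defined by $\mathcal I$ has no embedded components, and there is an exact sequence*

$$0\to K_{2C'}\to\dots\to K_1\to\mathcal I\to0.\tag{5}$$

*Here $K_1$ has one summand for each generator $G_c/g_{cd}$. Each $K_i$ is a direct sum of line bundles*

$$\mathcal O\Big(-\sum_{c\in I}\mathbf 1_{\bar B_c}\Big),$$

*where $I$ is a set of classes and each $B_c$ is either a block of class $c$ or empty. If $s$ of the $B_c$ are blocks and $e$ are empty, then $i=s+2e$.*

*Proof.* For one product $G=g_1\cdots g_D$ with blocks $A_1,\dots,A_D$, take the Hilbert–Burch complex

$$0\to\mathcal O(-\mathbf 1)^{\oplus(D-1)}\to\bigoplus_{d=1}^D\mathcal O(-\mathbf 1_{\bar A_d})\to\mathcal O\to 0\tag{6}$$

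in degrees $2,1,0$. Write a section of its first term as $(b_1,\dots,b_D)$ with $\sum_d b_d=0$. The two maps are $(b_d)\mapsto(b_dg_d)$ and $(a_d)\mapsto\sum_da_dG/g_d$.

Consider a point where at most one $g_d$ vanishes. On the fibers there, the first map is injective and the second is surjective. The ranks are $D-1$, $D$ and $1$, so (6) is split exact near that point.

Let $K$ be the tensor product of the complexes (6) over all classes. It has length $2C'$, the stated terms, and $H_0(K)=\mathcal O/\mathcal I$. Near any point outside $Z$, one tensor factor is split exact, so $K$ is exact there.

Suppose $K$ had homology in positive degree. Localize at the generic point of a component of the support of all such homology. This point lies in $Z$, so the local ring has dimension at least $2C'$, and the localized homology has finite length. This contradicts the acyclicity lemma. Hence (5) is exact.

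Finally, $\mathcal O/\mathcal I$ locally has projective dimension at most $2C'$. By Auslander–Buchsbaum, its associated points have codimension at most $2C'$. None of them is therefore embedded. ∎

### B.3 Recovering One Factor

**Lemma 3.** *Let $(\pi,\theta)$ satisfy the conclusions of Lemma 1. Suppose $P=\sum_{c<C'}G_c$ with $C'\le C$, where the $G_c$ are nonzero and factor along an admissible structure. Let $h$ be one of the factors, with domain $A$.*

*Then $C'=C$, and there is a nonempty union $Z$ of irreducible components of $\Sigma(\theta)$ such that:*

1. *at every point of $Z$, at least two factors of each $G_c$ vanish;*
2. *the forms in $A$ that vanish on $Z$ are exactly the scalar multiples of $h$.*

*Proof.* Say $h$ belongs to class $0$. By (A2), every class has at least two domains. Regard $G_0$ as having just the two factors $h$ and $G_0/h$, on the blocks $A$ and $\bar A$. In the other classes, take the domains as blocks. Define $\mathcal I$ and $Z$ as in Section B.2. Property (1) holds by construction.

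*Step 1: $Z$ is a union of components of $\Sigma(\theta)$.* Each $G_c$ vanishes to order at least two on $Z$, and hence so does $P$. Thus $Z\subset\Sigma(\theta)$ by Lemma 1.

The set $Z$ is a finite union of sets cut out by $2C'$ equations, so each of its components has codimension at most $2C'$. But $\Sigma(\theta)$ has pure codimension $2C\ge2C'$. Hence either $Z$ is empty, or $C'=C$ and $Z$ is a union of components of $\Sigma(\theta)$. Lemma 2 applies in both cases.

*Step 2: $\mathcal I$ is radical.* This is clear if $Z$ is empty. Otherwise let $x$ be a general point of a component of $Z$. By Lemma 1, the quadratic form

$$\sum_cq_x(G_c)=q_x(P)=\sum_c\pi_c\xi_c\eta_c$$

has rank $2C$. Each $q_x(G_c)$ is a scalar times the product of the differentials of two vanishing factors. The scalar is zero if a third factor vanishes.

Rank $2C$ therefore forces exactly two factors of each $G_c$ to vanish at $x$, with all $2C$ differentials independent. These factors generate $\mathcal I$ near $x$, so the subscheme is smooth there. It is generically reduced and has no embedded components, so it is reduced.

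*Step 3: the sections of $\mathcal I(\mathbf 1_A)$.* Tensor (5) with $\mathcal O(\mathbf 1_A)$. Consider a summand of $K_i(\mathbf 1_A)$ with $i=s+2e\ge1$, in the notation of Lemma 2. Note that $s+e\le C'$.

Its degree at item $j$ is $1-\mu_j$, where $\mu_j$ is the number of sets in the list $A,(B_c)_{c\in I}$ that miss $j$. The items of negative degree thus form the set $N$ of items missed at least twice.

One summand is special. If $I=\{0\}$ and $B_0=\bar A$, the summand is $\mathcal O$, and it maps $1$ to $h$. We claim that every other summand has $w(N)\ge i$. There are four cases.

- Suppose $e\ge2$. Then $N=\mathbb Z_J$ and $i\le2C'$, so (A3) applies.
- Suppose $e=1$, or suppose $e=0$, $0\in I$ and $B_0=A$. Then $N\supset\bar A$ and $i\le C'+1$, so (A2) applies.
- Suppose $e=0$ and $0\notin I$. The list consists of $i+1$ domains from different classes, so (A1) gives $w(N)\ge i$.
- Suppose $e=0$, $0\in I$, $B_0=\bar A$ and $i\ge2$. Every item is missed by $A$ or by $\bar A$. So $N\supset\bar B_c$ for any other $c\in I$. Since $B_c$ is a domain and $i\le C'$, (A2) applies.

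By (4), each of these summands has $H^{i-1}=0$. In particular,

$$H^{i-1}(K_i(\mathbf 1_A))=0\quad\text{for all }i\ge2.$$

Let $R_i$ be the image of the map leaving $K_i(\mathbf 1_A)$. There are exact sequences

$$0\to R_{i+1}\to K_i(\mathbf 1_A)\to R_i\to0,$$

with $R_1=\mathcal I(\mathbf 1_A)$ and $R_{2C'+1}=0$. Descending induction on $i$ gives $H^{i-1}(R_i)=0$ for $i\ge2$. Since $H^1(R_2)=0$, the map $H^0(K_1(\mathbf 1_A))\to H^0(\mathcal I(\mathbf 1_A))$ is onto. Only the special summand of $K_1(\mathbf 1_A)$ has nonzero sections. Therefore

$$H^0(\mathcal I(\mathbf 1_A))=\mathbb C\,h.$$

Together with Step 2, this proves (2). The forms in $A$ span a space of dimension $\kappa(A)\ge2$, so (2) shows that $Z$ is nonempty. Step 1 then gives $C'=C$. ∎

### B.4 Proof of Theorem 2

Fix $\theta$ as in Lemma 1. Call a nonzero form $h$ in a set $A$ a *candidate* if, for some union of components of $\Sigma(\theta)$, it spans the forms in $A$ vanishing on that union. There are finitely many sets $A$ and finitely many unions. So there are finitely many candidates up to scalars.

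Hence only finitely many forms in $\mathbb Z_J$, up to scalars, are products of candidates. Let $\mathscr W$ be the finite collection of subspaces spanned by at most $C$ such products. It depends on $\theta$ but not on $\pi$.

If $W\in\mathscr W$ does not contain every $F_c$, the condition $\sum_c\pi_cF_c\in W$ confines $\pi$ to a proper linear subspace. Exclude these finitely many null sets of weights, together with the null set from Lemma 1.

Now let $\omega'$ be an admissible competitor with $C'\le C$ classes, and put $G_c=\pi'_cF'_c$. By Lemma 3, $C'=C$ and every factor of every $G_c$ is a candidate. The span of the $G_c$ belongs to $\mathscr W$ and contains $P$. By our choice of $\pi$, it contains every $F_c$.

Take any set $Z$ supplied by Lemma 3, and a general point $x$ of one of its components. The quadratic forms $q_x(F_c)=\xi_c\eta_c$ are linearly independent, so the $F_c$ are too. The $F_c$ and the $G_c$ are therefore two bases of the same space. Write $G_c=\sum_ba_{cb}F_b$. Then

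$$q_x(G_c)=\sum_ba_{cb}\,\xi_b\eta_b.$$

The left side has rank at most two, because two factors of $G_c$ vanish at $x$. The rank of the right side is twice the number of nonzero $a_{cb}$. So each $G_c$ is a multiple of a single $F_b$, and distinct $c$ give distinct $b$.

Comparing coefficients in $\sum_cG_c=\sum_b\pi_bF_b$ gives $\pi'_cF'_c=\pi_cF_c$ after relabeling. Setting all variables equal to one gives $\pi'_c=\pi_c$. By Section A.1, the domains and their probabilities agree as well. Thus $\omega'=\omega$.

The set of $(\pi,\theta)$ having a different admissible competitor is semialgebraic, hence measurable. We have shown that its section is null for almost every $\theta$. Fubini's theorem completes the proof. ∎

## Appendix C: Boundary Examples

### C.1 Proof for Example 5

Write

$$P=\pi_0\,f(u_0,u_1)f'(u_2,u_3)+\pi_1\,g(u_0,u_2)g'(u_1,u_3),\qquad g(u,v)=u^\top\Gamma v.$$

Expand $f=a_0u_{00}+a_1u_{01}$ and $f'=b_0u_{20}+b_1u_{21}$, where the $a_i$ are linear in $u_1$ and the $b_i$ are linear in $u_3$. Put $a^\perp=(a_1,-a_0)^\top$ and $b^\perp=(b_1,-b_0)^\top$. Taking the determinant of $[u_0,a^\perp]^\top\Gamma[u_2,b^\perp]$ gives

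$$g(u_0,u_2)\,g(a^\perp,b^\perp)-g(a^\perp,u_2)\,g(u_0,b^\perp)=(\det\Gamma)\,ff'.$$

When $\gamma=-\det\Gamma$ is nonzero, we obtain

$$P=\frac{\pi_0}{\gamma}\,g(a^\perp,u_2)\,g(u_0,b^\perp)+g(u_0,u_2)\Big[\pi_1g'-\frac{\pi_0}{\gamma}\,g(a^\perp,b^\perp)\Big].\tag{7}$$

The four factors are forms in $\{1,2\}$, $\{0,3\}$, $\{0,2\}$ and $\{1,3\}$, as required for $\Delta'$.

Choose $\Gamma=\frac16\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, so that $\gamma>0$. Choose positive inseparable $f,f',g'$ with $a_1>2a_0$ and $b_1>2b_0$ coefficientwise. The first two factors in (7) then have positive coefficients. Their coefficient matrices are products of invertible $2\times2$ matrices, so they are inseparable. For small $\pi_0$, the bracket is positive and inseparable as well.

After normalization, (7) is a parameter value with structure $\Delta'$. All the conditions used persist on an open neighborhood of the chosen parameters. ∎

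### C.2 Proof for Example 6

Drop the inseparability restriction for the moment. Under either structure, write the distribution as a matrix product $UH$. Column $c$ of the $8\times4$ matrix $U$ is the distribution of items $0,1,2$ in class $c$. Row $c$ of $H$ is $\pi_c$ times the distribution of the last domain.

Choose a positive base point at which column $c$ of $U$ is a full product $a_c\otimes b_c\otimes e_c$. It belongs to both parameter spaces. For a general choice, the $4\times4$ matrices $[a_c\otimes b_c]$ and $[a_c\otimes e_c]$ are invertible, the $b_c$ are distinct, and the $e_c$ are distinct.

Split $U$ into $4\times4$ blocks $U_0,U_1$ according to the response to item $1$. At the base point, $U_0^{-1}U_1$ is diagonal with distinct positive entries. For nearby parameters of $\Delta$, we therefore have

$$U_0^{-1}U_1E=E\Lambda$$

with $\Lambda$ positive diagonal and $E$ real and close to the identity. Scale the columns of $E$ so that those of $UE$ sum to one. Then $E$ is locally unique and depends continuously on the parameters.

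Since $U_1E=U_0E\Lambda$, each column of $UE$ is the product of a distribution on $\{0,2\}$ and a distribution on $\{1\}$. Both $UE$ and $E^{-1}H$ are positive by continuity. Thus $(UE,E^{-1}H)$ represents the same distribution with structure $\Delta'$.

The same construction with items $1$ and $2$ exchanged is the inverse map, by local uniqueness of the normalized eigenvectors. We obtain a homeomorphism, preserving the distribution, between neighborhoods of the base point in the two parameter spaces. Inseparability holds on an open dense subset of each. Both representations are therefore inseparable on a nonempty open set of parameters for $\Delta$. ∎
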